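# The Price of a Trustworthy Witness Function in Kernel Falsification of Observational Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel tests of conditional moment restrictions can falsify an observational study against a randomized controlled trial (RCT). They also return a *witness function*, which is read as a map of where the study overstates or understates the treatment effect. We ask how much power must be given up for the signs on this map to be trustworthy. We score a kernel by the worst-case odds that its witness has the wrong sign, weighting patients by the size of their bias. For linear biases in $d$ Gaussian covariates, we prove that the smallest local asymptotic sample size among all kernels with odds at most $L$ is of order
$$\sqrt d\,\max\{1,\ d/\log(dL)\}$$
for every $L\ge1$. For $r$-way interactions, this expression is raised to the power $r$. Thus every rate-optimal kernel has exponentially large odds, and among kernels with polynomial odds, a comparison of pre-specified subgroups is rate-optimal. A kernel that beats these subgroups by a large enough constant factor can be made to reject, at a polynomial sample size, with an estimated witness that has the wrong sign on 99% of the bias.

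## 1 INTRODUCTION

When an RCT and an observational study address the same treatment, disagreement between their conditional average treatment effects (CATEs) is evidence against the assumptions of the observational analysis. Hussain et al. (2022) look for disagreement within subgroups chosen in advance. Hussain et al. (2023) replace the subgroups by a kernel and apply the maximum moment restriction (MMR) test of Muandet et al. (2020). They report two advantages. The kernel test has more power, and its witness function explains a rejection. In their experiments, positive and negative witness values are interpreted as regions where the observational effect is too large and too small.

The witness is a smoothed version of the bias, and smoothing can change signs. One would therefore like to choose a kernel that is powerful and whose signs can be trusted. We study whether such a kernel exists.

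With many covariates, it does not. Consider biases that are linear in $d$ Gaussian covariates. The best kernel detects them with a sample size proportional to $\sqrt d$. Now ask only that, whatever the bias may be, the witness gives the wrong sign to at most 99% of it. The best achievable sample size becomes proportional to $d^{3/2}/\log d$, which is already attained by $2d$ pre-specified subgroups.

**Contributions**: (i) We prove a lower bound on the sample size of every kernel with a reliable witness. It needs no smoothness, symmetry or rank condition on the kernel, and it covers discrete covariates. (ii) We show that the misleading biases behind this bound are visible at polynomial sample sizes, and that they exist for polynomial, Laplacian and Gaussian kernels. (iii) For Gaussian covariates, we construct kernels that match the bound up to constants at every level of reliability.

## 2 SETUP AND MOTIVATING EXAMPLES

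### 2.1 Notation & Assumptions

Let $X\sim P$ be the covariates, $A\in\{0,1\}$ the treatment and $Y$ the outcome. The RCT has $S=0$ and the observational study has $S=1$. Following Hussain et al. (2023, Section 3.1), let $\psi$ be the doubly robust observational signal minus the inverse-probability-weighted RCT signal, with the true nuisance functions. We call
$$\Delta(x)=\mathbb E[\psi\mid X=x]$$
the *bias*. It equals the observational contrast minus the CATE in the RCT, and the null hypothesis is $\Delta=0$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ for the inner product of $L^2(P)$ and the norm of $L^q(P)$, and $|\cdot|$ for the Euclidean norm.

A *kernel* is a function $k(x,y)=\langle\Phi(x),\Phi(y)\rangle_{\mathcal F}$, where $\Phi$ is a measurable map into a separable Hilbert space $\mathcal F$ and $0<\mathbb E\,k(X,X)<\infty$. Let $K$ be its integral operator on $L^2(P)$. Let $H=(\mathbb E\,k(X,X')^2)^{1/2}$ be the Hilbert–Schmidt norm of $K$, where $X'$ is an independent copy of $X$. The MMR statistic is
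$$\widehat{\mathbb M}_n^2=\frac1{n(n-1)}\sum_{i\ne j}\psi_i\,k(X_i,X_j)\,\psi_j .$$
Up to positive factors, the witness and its estimate are
$$f_\Delta=K\Delta,\qquad \hat f_n=\frac1n\sum_i\psi_i\,k(X_i,\cdot).$$

We compare kernels on a simple pair of studies in which any bias can occur.

**Assumption 2.1** (*Reference Pair of Studies*). The covariates $X$, fair coins $S$ and $U$, and noise $\varepsilon\sim N(0,1/16)$ are independent. Treatment is a further independent fair coin in the RCT, and equals the unobserved $U$ in the observational study. The outcomes are $Y_0=Y_1=Y=SU\Delta(X)+\varepsilon$.

Here the RCT is valid and the treatment effect is zero in both populations, so all bias comes from confounding. Substituting into the definition of $\psi$ gives
$$\psi=2(1-S)\Delta(X)+\xi,\tag{1}$$
where $\xi=4(2S-1)(2A-1)\varepsilon$ is standard normal and independent of $(X,S)$. The *MMR test* rejects when $n\widehat{\mathbb M}_n^2$ exceeds the 0.95 quantile of its limiting null law.

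Next we specify the biases against which we want power.

**Assumption 2.2** (*Biases of Interest*). The biases of interest are $\beta\cdot\phi$ for $\beta\in\mathbb R^D$, where $D\ge2$ and $\mathbb E[\phi(X)\phi(X)^\top]=I$. For some $\kappa,r\ge1$,
$$\|\beta\cdot\phi\|_q\le\kappa\,q^{r/2}|\beta|\qquad\text{for all }\beta\text{ and all }q\ge2 .$$

This covers linear functions of isotropic sub-Gaussian covariates, with $r=1$. It also covers polynomials $p$ of degree at most $r$ in independent standard Gaussians or fair signs, by the hypercontractive inequality $\|p\|_q\le(q-1)^{r/2}\|p\|_2$ (O'Donnell, 2014, Chapters 9 and 11).

**Definition 2.1** (*Sample Cost*). The sample cost $N(k)$ is the infimum of those $t$ for which the MMR test has limiting power at least 0.8 against $\Delta=\beta\cdot\phi/\sqrt n$ whenever $|\beta|^2\ge t$.

This is the usual Pitman measure. About $N(k)/\|\Delta\|_2^2$ patients are needed to detect a small bias of interest in the least favorable direction.

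### 2.2 Motivation: A Correct Rejection with an Incorrect Explanation

**Example 2.1.** Take $X\in\{0,1,2\}$, the cubic kernel $(1+xy)^3$, and $\Delta=(-1,+1,-1)$.

- If $P=(0.3,0.6,0.1)$, then $f_\Delta=(0.2,1.8,3.4)$. Every patient in the top decile of the witness has negative bias.
- If $P=(0.25,0.55,0.2)$, then $f_\Delta=(0.1,-1.25,-10.4)$. The witness has the wrong sign for 80% of patients.

These are population quantities, so more data will not correct them. We measure such errors as follows.

**Definition 2.2** (*Wrong-Sign Odds*). For a bias $\Delta\neq0$ and a function $f$, let
$$\operatorname{odds}(\Delta,f)=\frac{\mathbb E\big[|\Delta|\,\mathbf 1\{\Delta f<0\}\big]}{\mathbb E\big[|\Delta|\,\mathbf 1\{\Delta f\ge0\}\big]} .$$
The wrong-sign odds $\Lambda(k)$ of a kernel are the supremum of $\operatorname{odds}(\Delta,f_\Delta)$ over all bounded $\Delta\ne0$, with $P$ held fixed.

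**Remark 2.1.** The criterion is lenient. Patients with little bias count for little, and a zero witness value is never an error. The condition $\Lambda(k)\le99$ allows the sign to be wrong on 99% of the bias. We take the supremum over all biases because the explanation is meant to be usable without a model for the bias.

## 3 THE TRADE-OFF BETWEEN POWER AND EXPLAINABILITY

Assumptions 2.1 and 2.2 hold throughout. Proofs not given here are in Appendix A.

### 3.1 Sample Cost and Reliable Kernels

The first step is a standard local power calculation. Define
$$m(k)=\frac1H\min_{|\beta|=1}\langle\beta\cdot\phi,\,K(\beta\cdot\phi)\rangle .$$

**Proposition 3.1** (*Sample Cost of a Kernel*). There is an absolute constant $c_0>0$ such that
$$c_0/m(k)\le N(k)\le40/m(k).$$
Moreover, $m(k)\le D^{-1/2}$, with equality for $k(x,y)=\phi(x)\cdot\phi(y)$.

Without a constraint on the witness, the best cost is therefore of order $\sqrt D$. Reliable kernels also exist. For a finite partition $\mathcal P$, write $x\sim_{\mathcal P}y$ when $x$ and $y$ lie in the same cell.

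**Proposition 3.2** (*Nested Subgroups Give Reliable Witnesses*). Let $\mathcal P_0,\mathcal P_1,\dots$ be successively finer finite partitions. Let
$$k(x,y)=\sum_\ell\alpha_\ell\mathbf 1\{x\sim_{\mathcal P_\ell}y\},\qquad \alpha_\ell\ge0,\quad 0<\sum_\ell\alpha_\ell<\infty.$$
Then $\Lambda(k)\le1$. In addition, for every bounded $\Delta$ and every $t\ge0$,
$$\mathbb E[\Delta\mathbf 1\{f_\Delta>t\}]\ \ge\ 0\ \ge\ \mathbb E[\Delta\mathbf 1\{f_\Delta<-t\}] .$$

This is a form of the classical maximum principle for ultrametric kernels (Dellacherie et al., 2014). With a single partition, the MMR test is a chi-square version of a comparison of pre-specified subgroups.

### 3.2 Powerful Kernels Have Misleading Witnesses

We can now state the lower bound.

**Theorem 3.1** (*Power Forces Sign Errors*). There are $c,C>0$, depending only on $\kappa$ and $r$, with the following property. Let $1\le L<\infty$, and let $k$ be any kernel with
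$$N(k)\le c\,\frac{D^{3/2}}{\log^r(DL)} .$$
Then there is a bias $\Delta$ with $|\Delta|\le1$ and $\mathbb E|\Delta|\ge(DL)^{-C}$ such that:

1. $\operatorname{odds}(\Delta,f_\Delta)>L$. In particular, $\Lambda(k)>L$.
2. For each $n\ge(DL)^C$, with probability at least 0.9, the MMR test rejects and $\operatorname{odds}(\Delta,\hat f_n)>L$.

**Remark 3.1.** A kernel this powerful must distinguish very many types of patient. Consequently, a thin layer around the zero set of a randomly chosen witness is almost invisible to it. We place bias in that layer with the sign opposite to the witness. The witness barely changes, although nearly all of the bias now contradicts it.

**Remark 3.2.** The loss is not confined to one unfavorable direction $\beta$. If $\Lambda(k)\le L$, then for at least half of the indices $j$, limiting power 0.8 against $t\phi_j/\sqrt n$ requires $t^2\ge cD/\log^{r/2}(DL)$. This is proved at the end of Appendix A.3.

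The theorem applies to the three kernel families discussed by Hussain et al. (2023, Appendix E), with the customary scaling by dimension.

**Corollary 3.1** (*Standard Kernels*). Let $X$ be uniform on $\{\pm1\}^d$, and let $k$ be one of
$$(1+x\cdot y/d)^3,\qquad \exp\Big(-\sum_j|x_j-y_j|/d\Big),\qquad \exp\big(-|x-y|^2/(2d)\big).$$
There are absolute constants $c,C>0$ such that, for all large $d$, $\Lambda(k)\ge e^{c\sqrt d}$. Also, for some bias with $|\Delta|\le1$ and each $n\ge d^C$, with probability at least 0.9 the test rejects and $\hat f_n$ has the wrong sign on more than 99% of the bias.

*Proof.* On the cube, the last two kernels are multiples of $e^{x\cdot y/d}$, and rescaling affects neither $N$ nor $\Lambda$. Both $e^{x\cdot y/d}$ and the cubic kernel are bounded by 8, and they remain positive semidefinite after subtracting $x\cdot y/d$. With $\phi(x)=x$, this gives $m(k)\ge1/(8d)$ and $N(k)\le320d$. Apply Theorem 3.1 with $L=e^{c\sqrt d}$ for small $c$, and with $L=99$. ∎

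### 3.3 The Sharp Rate

Let $X=(X^{(1)},\dots,X^{(r)})$ consist of $r$ independent $N(0,I_d)$ blocks, where $d\ge2$, and let
$$\phi(X)=(1,X^{(1)})\otimes\cdots\otimes(1,X^{(r)}).\tag{2}$$
The biases of interest then comprise a constant, all main effects, and all interactions across distinct blocks. For $r=1$ they are the affine functions.

**Theorem 3.2** (*Optimal Cost at Every Level of Reliability*). In model (2), for every $1\le L\le\infty$,
$$\inf_{k:\ \Lambda(k)\le L}N(k)\ \asymp\ \left[\sqrt d\,\max\left\{1,\ \frac d{\log(dL)}\right\}\right]^r,$$
with constants depending only on $r$. For $L=1$, the rate is attained by a partition into $(2d)^r$ subgroups. It is also attained by a kernel from Proposition 3.2 whose test is consistent against every bounded nonzero bias.

For $r=1$, the theorem gives the following regimes.

| Permitted wrong-sign odds | Order of the best sample cost |
|---|---|
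| From 1 to any fixed power of $d$ | $d^{3/2}/\log d$ |
| $\exp(d^{a})$ with $0<a<1$ | $d^{3/2-a}$ |
| $\exp(d)$ or more | $d^{1/2}$ |

These results concern a kernel chosen before seeing the data, as in the MMR test. That restriction is essential, as an application of the sample-splitting idea of Kim et al. (2021) and Kübler et al. (2022) shows.

**Proposition 3.3** (*Learning the Subgroups Avoids the Loss*). Take $r=1$ in (2). Let $u$ be the direction of $\sum_{i\le n/2}\psi_iX_i$. Run the MMR test on the remaining data with the kernel $\mathbf 1\{\operatorname{sgn}(u\cdot x)=\operatorname{sgn}(u\cdot y)\}$. This kernel always has $\Lambda\le1$. The limiting power is at least 0.8 whenever $|\beta|^2\ge C\sqrt d$, for an absolute constant $C$.

## 4 RELATED WORK

**Falsification of observational studies**: The closest work is Hussain et al. (2023), whose signal, statistic and witness we analyze. Later work tests for bias above a tolerance in small subgroups (De Bartolomeis et al., 2024), shows that validation is impossible without further assumptions (Fawkes et al., 2025), and attributes a lack of fit to its sources (Cui and Yang, 2026). Escanciano (2026) derives the local power of kernel specification tests with estimated nuisance functions. To our knowledge, earlier work has not bounded the power available subject to a guarantee on the signs of the witness.

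**Witness functions**: Gretton et al. (2012) use the witness to display where two distributions differ. Cheng et al. (2017) use it similarly, while noting that it does not estimate the difference itself. Kübler et al. (2022) learn a witness on one part of the sample and test it on the other. Kim et al. (2021) show that a held-out linear classifier can attain the optimal rate for testing Gaussian means. Proposition 3.3 is a direct adaptation of these ideas, and our main contribution is the analysis of fixed kernels.

**Related rates and inequalities**: The rate $d^{3/2}/b$ arises in Gaussian mean testing when each observation is compressed to $b$ bits without shared randomness (Acharya et al., 2020; Szabó et al., 2023). Theorem 3.2 has the same form with $b=\log(dL)$. Those results do not supply our lower bound, since a reliable kernel may retain all of the covariate information, as in Proposition 3.2. Our use of moment bounds resembles the level-$r$ inequalities of Boolean analysis (O'Donnell, 2014). The logarithmic dependence on $L$ was suggested by an analogy with Dadush et al. (2025), who bound the number of non-collinear columns of a matrix polynomially in its rank and circuit imbalance. Our proof does not use their theorem.

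## 5 DISCUSSION & LIMITATIONS

We have determined how much local power a fixed kernel must give up for its witness to have reliable signs. In the Gaussian model, any gain in rate over pre-specified subgroups forces wrong-sign odds that are not polynomially bounded. In practice, this argues for treating a region flagged by the witness as a hypothesis and estimating its average bias on held-out data.

The results have several limitations. They are worst-case statements, and the witness may well be accurate for the biases in a given application. The sample cost is local asymptotic and is computed in a reference model with known nuisance functions. The constants and exponents in Theorem 3.1 are large and not optimized, so they give no numerical guidance, and we report no experiments. The matching upper bound is proved only for Gaussian covariates. Finally, the lower bound concerns the sign of the witness, and does not by itself locate an error in a prescribed decile.

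## References

Acharya, J., Canonne, C., and Tyagi, H. (2020). Distributed signal detection under communication constraints. *COLT*.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8.

Cheng, X., Cloninger, A., and Coifman, R. (2017). Two-sample statistics based on anisotropic kernels. arXiv:1709.05006.

Cui, B. and Yang, Y. (2026). Assessing estimate of CATE from observational data via an RCT study. arXiv:2605.20710.

Dadush, D., Eisenbrand, F., Pinchasi, R., Rothvoss, T., and Singer, N. (2025). Excluding a line minor via design matrices and column number bounds for the circuit imbalance measure. arXiv:2510.20301.

De Bartolomeis, P., Abad, J., Donhauser, K., and Yang, F. (2024). Detecting critical treatment effect bias in small subgroups. *UAI*.

Dellacherie, C., Martínez, S., and San Martín, J. (2014). *Inverse M-Matrices and Ultrametric Matrices*. Springer.

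Escanciano, J. C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.

Fawkes, J., O'Riordan, M., Vlontzos, A., Corcoll, O., and Gilligan-Lee, C. (2025). The hardness of validating observational studies with experimental data. *AISTATS*.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *JMLR*, 13.

Hussain, Z., Oberst, M., Shih, M.-C., and Sontag, D. (2022). Falsification before extrapolation in causal effect estimation. *NeurIPS*.

Hussain, Z., Shih, M.-C., Oberst, M., Demirel, I., and Sontag, D. (2023). Falsification of internal and external validity in observational studies via conditional moment restrictions. *AISTATS*. arXiv:2301.13133.

Kim, I., Ramdas, A., Singh, A., and Wasserman, L. (2021). Classification accuracy as a proxy for two-sample testing. *Annals of Statistics*, 49.

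Kübler, J., Jitkrittum, W., Schölkopf, B., and Muandet, K. (2022). A witness two-sample test. *AISTATS*.

Muandet, K., Jitkrittum, W., and Kübler, J. (2020). Kernel conditional moment test via maximum moment restriction. *UAI*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Szabó, B., Vuursteen, L., and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Annals of Statistics*, 51.

# APPENDIX

## A Proofs

### A.1 Proof of Proposition 3.1

Rescale so that $H=1$. Let $(\lambda_j,e_j)$ be the orthonormal eigenpairs of $K$ with $\lambda_j>0$, and put $b_j=\langle\beta\cdot\phi,e_j\rangle$. We have
$$(n-1)\widehat{\mathbb M}_n^2=\Big\|n^{-1/2}\sum_i\psi_i\Phi(X_i)\Big\|_{\mathcal F}^2-\frac1n\sum_i\psi_i^2k(X_i,X_i).$$

By (1), the central limit theorem and the law of large numbers in $\mathcal F$, the vector inside the norm converges in law to a Gaussian vector. Its mean is $\mathbb E[(\beta\cdot\phi)\Phi]$ and its covariance is $\mathbb E[\Phi\otimes\Phi]$. Since $\max_i|\psi_i-\xi_i|\to0$ in probability, the last term converges to $\mathbb E\,k(X,X)=\sum_j\lambda_j$. Expanding in the orthonormal vectors $\lambda_j^{-1/2}\mathbb E[e_j\Phi]$ gives
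$$n\widehat{\mathbb M}_n^2\ \xrightarrow{d}\ V_\beta=\sum_j\lambda_j\big((Z_j+b_j)^2-1\big),$$
where the $Z_j$ are independent standard normals. This law is continuous.

Put $s=\sum_j\lambda_jb_j^2=\langle\beta\cdot\phi,K(\beta\cdot\phi)\rangle$. As $\lambda_j\le1$,
$$\mathbb EV_\beta=s,\qquad\operatorname{Var}V_\beta\le2+4s,\qquad\mathbb E(V_\beta-V_0)^2\le s^2+4s .$$
By Chebyshev's inequality, the critical value $t_k$ is at most 7, and for $s>7$,
$$\mathbb P(V_\beta\le t_k)\le\frac{2+4s}{(s-7)^2}.\tag{3}$$
This is below 0.2 when $s\ge40$. Hence $N(k)\le40/m(k)$.

For the converse we use the inequality of Carbery and Wright (2001). It states that a nonzero polynomial $p$ of degree at most two in independent standard normals satisfies
$$\mathbb P\big(|p|\le\eta(\mathbb Ep^2)^{1/2}\big)\le C\sqrt\eta$$
with an absolute constant $C$. The bound passes to $L^2$ limits. Apply it to $V_0-t_k$, whose second moment is at least 2, to obtain
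$$\mathbb P(V_\beta>t_k)\le0.05+C\sqrt\eta+(s^2+4s)/\eta^2 .$$
Choosing first $\eta$ and then $c_0$ small makes the power less than 0.8 whenever $s\le c_0$. Taking $\beta$ in the minimizing direction gives $N(k)\ge c_0/m(k)$.

Finally, $1=H^2\ge\sum_j\langle\phi_j,K\phi_j\rangle^2\ge D\,m(k)^2$. For $k=\phi\cdot\phi$, the operator $K$ is the projection onto the span of the $\phi_j$, and equality holds. ∎

### A.2 Proof of Proposition 3.2

Let $f_\ell$ be the witness for the sum of the terms with index at most $\ell$, and let $f_{-1}=0$. Let $g$ be bounded, continuous and nondecreasing, with $g(0)=0$.

On a cell $B$ of $\mathcal P_\ell$, the function $f_{\ell-1}$ equals a constant $z_B$. Also, $f_\ell=z_B+\alpha_\ell\mu_B$ there, where $\mu_B=\mathbb E[\Delta\mathbf 1_B]$. Therefore
$$\mathbb E[\Delta g(f_\ell)]-\mathbb E[\Delta g(f_{\ell-1})]=\sum_B\mu_B\big(g(z_B+\alpha_\ell\mu_B)-g(z_B)\big)\ge0 .$$
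Summing over $\ell$ and using dominated convergence gives $\mathbb E[\Delta g(f_\Delta)]\ge0$.

Let $g$ tend pointwise and boundedly to $\mathbf 1_{(t,\infty)}$ or to $-\mathbf 1_{(-\infty,-t)}$. This yields the two displayed inequalities. At $t=0$ they imply $\mathbb E[\Delta\operatorname{sgn}f_\Delta]\ge0$, so $\Lambda(k)\le1$. ∎

### A.3 Proof of Theorem 3.1

Rescale so that $H=1$. Then $K$ has operator norm at most 1. Set
$$\kappa_4=2^r\kappa,\qquad T=100\kappa_4^2DL,\qquad q=232\log T,\qquad W_0=16\big(3\kappa q^{r/2}+2\big)^2 .$$
For every unit vector $\beta$, Assumption 2.2 and Markov's inequality give
$$\|\beta\cdot\phi\|_4\le\kappa_4,\qquad P\big(|\beta\cdot\phi|\ge3\kappa q^{r/2}\big)\le3^{-q}\le T^{-232}.\tag{4}$$
Since $DL\ge2$, the number $T$ is at most a fixed power of $DL$. By Proposition 3.1, a small enough $c$ in the hypothesis ensures
$$m:=m(k)\ge12(W_0+1)D^{-3/2}.\tag{5}$$

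**Step 1: The kernel retains a large part of $\phi$.** Let
$$\mathcal X_0=\Big\{x:\int k(x,y)^2\,dP(y)\le T^8\Big\},\qquad K_0=\mathbf 1_{\mathcal X_0}K\mathbf 1_{\mathcal X_0}.$$
Then $P(\mathcal X_0^c)\le T^{-8}$. For unit $\beta$, Hölder's inequality gives $\|\mathbf 1_{\mathcal X_0^c}\,\beta\cdot\phi\|_2\le\kappa_4T^{-2}\le T^{-1}$. Since $K^{1/2}$ is a contraction,
$$\Big|\langle\beta\cdot\phi,K_0(\beta\cdot\phi)\rangle^{1/2}-\langle\beta\cdot\phi,K(\beta\cdot\phi)\rangle^{1/2}\Big|\le T^{-1}.\tag{6}$$
As $m\ge4T^{-2}$, it follows that $\langle\beta\cdot\phi,K_0(\beta\cdot\phi)\rangle\ge m/4$.

Let $(\lambda_i,e_i)$ now be the eigenpairs of $K_0$ with $\lambda_i>0$, and define
$$c_i=\mathbb E[\phi e_i]\in\mathbb R^D,\qquad W=\sum_{\lambda_i>T^{-2}}|c_i|^2 .$$
We have $\sum_i\lambda_i^2\le1$ and, by Bessel's inequality, $\sum_i|c_i|^2\le D$.

At most $D/2$ eigenvalues exceed $\sqrt{2/D}$. The vectors $\beta$ orthogonal to the corresponding $c_i$ form a subspace of dimension at least $D/2$. Summing the quadratic form of $K_0$ over an orthonormal basis of that subspace gives
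$$\frac{Dm}8\le\sum_{\lambda_i\le\sqrt{2/D}}\lambda_i|c_i|^2\le DT^{-2}+\sqrt{2/D}\;W .$$
Thus $W\ge D^{3/2}m/12-1\ge W_0$. The remaining steps use (5) only through the inequality $W\ge W_0$.

**Step 2: The retained part points in many directions.** Define the vector-valued functions
$$v=\sum_{\lambda_i>T^{-2}}c_ie_i,\qquad\nu=\sum_{\lambda_i>T^{-2}}\lambda_i^{-1}c_ie_i .$$
Both vanish outside $\mathcal X_0$, and $K\nu=v$ on $\mathcal X_0$. Also, $\mathbb E|v|^2=\mathbb E[v\cdot\phi]=W$.

Bessel's inequality, applied to the kernel of $K_0$ at $x$, gives $\sum_i\lambda_i^2e_i(x)^2\le T^8$. Hence
$$|\nu(x)|\le T^4\sum_i|c_i|\,\lambda_i|e_i(x)|\le T^8\sqrt D\le T^9.\tag{7}$$

Write $u=v/|v|$ where $v\neq0$, and let
$$G=\big\{|v|\ge T^{-1},\ \ |\phi|\le T,\ \ u\cdot\phi\ge\sqrt W/4\big\}\subseteq\mathcal X_0 .$$
Split $G^c$ according to the first of these conditions that fails. The three contributions to $\mathbb E[v\cdot\phi]$ are at most
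$$\frac{\sqrt D}T,\qquad\frac{\mathbb E[|v||\phi|^2]}T\le\frac{\sqrt W\kappa_4^2D}T,\qquad\frac{\sqrt W}4\,\mathbb E|v| .$$
Each is at most $W/4$, since $W\ge16$. Therefore $W/4\le\mathbb E[(v\cdot\phi)\mathbf 1_G]\le T\sqrt{WP(G)}$, and so
$$P(G)\ge T^{-2}.\tag{8}$$

Call $x,y\in G$ *close* if $|u(x)\cdot u(y)|>1-T^{-2}$. In that case $u(y)$ lies within $\sqrt2/T$ of $u(x)$ or $-u(x)$, so
$$|u(x)\cdot\phi(y)|\ge\sqrt W/4-\sqrt2\ge3\kappa q^{r/2}.$$
Applying (4) for each fixed $x$ gives
$$(P\otimes P)(\text{close pairs})\le T^{-232}.\tag{9}$$

**Step 3: A thin layer is almost invisible.** Define
$$h(t)=\operatorname{sgn}(t)\big(\mathbf 1\{1<|t|\le2\}-T^{-2}\mathbf 1\{T<|t|\le2T\}\big).$$
Its moments of orders 0, 1 and 2 vanish, and $\int|t|^3|h(t)|\,dt\le15T^2$. By Taylor's theorem, its Fourier transform $\hat h(\omega)=\int e^{-i\omega t}h(t)\,dt$ satisfies $|\hat h(\omega)|\le3T^2|\omega|^3$.

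Put $\delta=T^{-16}$, draw $\theta\sim N(0,I_D)$, and let
$$\sigma_\theta(x)=\mathbf 1_G(x)\,h\big(\theta\cdot u(x)/\delta\big),\qquad\Gamma(x,y)=\mathbb E_\theta[\sigma_\theta(x)\sigma_\theta(y)] .$$

Suppose that $x,y\in G$ are not close. The Gaussian pair $(\theta\cdot u(x),\theta\cdot u(y))$ then has covariance at least $T^{-2}I$. Fourier inversion of its density gives
$$|\Gamma(x,y)|\le\left(\frac1{2\pi}\int\delta\,|\hat h(\delta\omega)|\,e^{-\omega^2/(2T^2)}\,d\omega\right)^2\le\left(\frac{12T^6\delta^4}{2\pi}\right)^2\le4T^{-116}.$$
On close pairs $|\Gamma|\le1$, and outside $G\times G$ it vanishes. By (9) and Cauchy–Schwarz,
$$\mathbb E_\theta\|K\sigma_\theta\|_2^2\le\mathbb E_\theta\langle\sigma_\theta,K\sigma_\theta\rangle=\iint k\,\Gamma\,dP\,dP\le\|\Gamma\|_{L^2(P\otimes P)}\le5T^{-116}.\tag{10}$$

Let $I_\theta=\{x\in G:\delta<|\theta\cdot u(x)|\le2\delta\}$ be the inner layer, and put
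$$a=P(I_\theta),\qquad b=\int_{I_\theta^c}|\sigma_\theta|\,dP,\qquad\bar a=\delta P(G)/2 .$$
For each $x\in G$, the variable $\theta\cdot u(x)$ is standard normal. Hence $\mathbb E_\theta a\ge\bar a$ and $\mathbb E_\theta b\le2\bar a/T$. We also have $\mathbb E|\theta|\le T$. Comparing expectations and using (10), some $\theta$ satisfies
$$\frac{4a}{\bar a}\ \ge\ 1+\frac{Tb}{2\bar a}+\frac{\|K\sigma_\theta\|_2^2}{5T^{-116}}+\frac{|\theta|}T .$$
Fix this $\theta$ and drop the subscript. By (8), $4/\bar a\le T^{19}$, so
$$a\ge T^{-19},\qquad b\le8a/T,\qquad\|K\sigma\|_2^2\le aT^{-96},\qquad|\theta|\le aT^{20}.\tag{11}$$

**Step 4: The misleading bias.** Set
$$g=T^{-30}\,\theta\cdot\nu,\qquad\Delta=(g-\sigma)/2 .$$
By (7) and (11), $|g|\le a/T$, so $|\Delta|\le1$. On the inner layer $I$ we have
$$\sigma=\operatorname{sgn}(\theta\cdot v),\qquad2f_\Delta=T^{-30}\,\theta\cdot v-K\sigma,\qquad|T^{-30}\,\theta\cdot v|\ge T^{-47}.$$

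Let $B=\{x\in I:|K\sigma(x)|\le T^{-47}/2\}$. By (11) and Markov's inequality, $P(I\setminus B)\le4aT^{-2}\le a/T$. On $B$,
$$\sigma\Delta\le-\tfrac12(1-T^{-1}),\qquad\sigma f_\Delta\ge T^{-48}.\tag{12}$$
Thus the witness has the wrong sign throughout $B$. Moreover,
$$w:=\mathbb E[|\Delta|\mathbf 1_B]\ge\tfrac12(1-T^{-1})^2a\ge a/4\ge T^{-20},$$
while
$$\mathbb E[|\Delta|\mathbf 1_{B^c}]\le\tfrac12\big(\mathbb E|g|+P(I\setminus B)+b\big)\le5a/T\le20w/T .$$
Hence $\operatorname{odds}(\Delta,f_\Delta)\ge T/20>L$. This proves part 1 and the lower bound on $\mathbb E|\Delta|$.

**Step 5: Finite samples.** Let $n\ge T^{235}$. By (1), $\mathbb E[\psi^2\mid X]\le3$, so $\mathbb E\|\hat f_n-f_\Delta\|_2^2\le3/n$. With probability at least 0.95, therefore,
$$P\big(|\hat f_n-f_\Delta|\ge T^{-48}\big)\le60T^{96}/n\le w/T .$$
On this event, (12) shows that $\hat f_n$ has the wrong sign on all of $B$ except a set of probability at most $w/T$. Consequently $\operatorname{odds}(\Delta,\hat f_n)\ge(T-1)/21>L$.

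Next, the mean of the test statistic satisfies
$$\mathbb E\widehat{\mathbb M}_n^2=\langle\Delta,K\Delta\rangle\ge\|f_\Delta\|_2^2\ge T^{-96}P(B)\ge T^{-116}.$$
The standard variance bound for a U-statistic of order two gives
$$\operatorname{Var}\widehat{\mathbb M}_n^2\le\frac2n\,\mathbb E[\psi^2k(X,X')^2\psi'^2]\le\frac{18}n .$$
The rejection threshold for $\widehat{\mathbb M}_n^2$ is at most $7/n\le T^{-116}/2$. By Chebyshev's inequality, the test fails to reject with probability at most $72T^{232}/n\le0.05$. A union bound proves part 2. ∎

**Proof of Remark 3.2.** If $\Lambda(k)\le L$, Steps 2–4 force $W<W_0$. Since $|c_i|\le1$ and $\sum_i\lambda_i^2\le1$, Cauchy–Schwarz gives
$$\sum_j\langle\phi_j,K_0\phi_j\rangle=\sum_i\lambda_i|c_i|^2\le DT^{-2}+\sqrt{W_0}.$$
By (6), $\sum_j\langle\phi_j,K\phi_j\rangle\le4DT^{-2}+2\sqrt{W_0}\le3\sqrt{W_0}$. At least half of these terms are at most $6\sqrt{W_0}/D$. By Appendix A.1, power 0.8 requires $t^2\langle\phi_j,K\phi_j\rangle\ge c_0$, which gives the claim. ∎

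### A.4 Proof of Theorem 3.2

**Lower bound.** Assumption 2.2 holds with $\kappa=1$ and $D=(d+1)^r$. If $\Lambda(k)\le L$, Proposition 3.1 and Theorem 3.1 give
$$N(k)\ge c\max\big\{\sqrt D,\ D^{3/2}/\log^r(DL)\big\}.$$
Since $\log(DL)\le2r\log(dL)$, this is the required bound.

**Upper bound: one block.** For a kernel on $\mathbb R^d$, let $\Sigma=\mathbb E[\phi(X)k(X,X')\phi(X')^\top]$ with $\phi(x)=(1,x)$. Then $m(k)=\lambda_{\min}(\Sigma)/H$. Let $\gamma_b$ be the expected maximum absolute value of $b$ independent standard normals. We use the standard bounds $c\log(2b)\le\gamma_b^2\le b$.

Given $p\in\{1,\dots,d\}$, divide the coordinates into $p$ groups of size $\lfloor d/p\rfloor$ or $\lceil d/p\rceil$. In a group of size $b$, replace the coordinate of largest absolute value by $\sqrt b$ times its sign, and replace the others by zero. Ties have probability zero and are resolved arbitrarily. Call the resulting vector $Q(x)$.

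We have $|Q|^2=d$. By symmetry, $\mathbb EQ=0$ and $\mathbb E[QQ^\top]=I$. The matrix $\mathbb E[QX^\top]$ is diagonal, with entries $\gamma_b/\sqrt b$ on a group of size $b$.

For $p=1$, the $2d$ values of $Q$ are equally likely. The partition kernel $k_0=\mathbf 1\{Q(x)=Q(y)\}$ has
$$H=(2d)^{-1/2},\qquad\Sigma=\operatorname{diag}\Big(\frac1{2d},\ \frac{\gamma_d^2}{2d^2}I_d\Big).$$
Hence
$$m(k_0)\ge c\,d^{-3/2}\log(2d).\tag{13}$$

For general $p$, define
$$k_p(x,y)=1+Q(x)\cdot Q(y)+\mathbf 1\{Q(x)=Q(y)\},\qquad\ell(p)=p\log(4d/p).$$
Here $H\le\sqrt{d+1}+1$ and $\lambda_{\min}(\Sigma)\ge\min_b\gamma_b^2/b$, where $b$ ranges over the group sizes. These sizes satisfy $d/(2p)\le b\le2d/p$, which implies $(2b)^3\ge4d/p$. Therefore
$$m(k_p)\ge c\,d^{-3/2}\ell(p).\tag{14}$$
The map $Q$ takes at most $e^{\ell(p)}$ values. On these values, the Gram matrix of $k_p$ is at least the identity, and its entries are bounded in absolute value by $d+2\le e^{\ell(p)}$.

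**Upper bound: $r$ blocks.** Take the product of $r$ copies of one of these kernels. Its Hilbert–Schmidt norm is $H^r$ and its matrix is $\Sigma^{\otimes r}$, so $m$ is raised to the power $r$.

The product of copies of $k_0$ is a partition kernel with $(2d)^r$ cells. It has $\Lambda\le1$ by Proposition 3.2.

Now consider the product of copies of $k_p$, and put $J=e^{r\ell(p)}$. There are at most $J$ cells. The Gram matrix on the cells is at least the identity and has entries bounded by $J$.

Fix a bias $\Delta$, and let $\mu$ be the vector of its integrals over the cells. Let $w$ and $\rho$ be the numerator and denominator of $\operatorname{odds}(\Delta,f_\Delta)$. Then
$$\|\mu\|_{\ell^1}^2/J\le|\mu|^2\le\mathbb E[\Delta f_\Delta]\le\rho\,\|f_\Delta\|_\infty\le\rho J\|\mu\|_{\ell^1}.$$
As $f_\Delta$ is constant on cells,
$$w-\rho\le-\mathbb E[\Delta\operatorname{sgn}f_\Delta]\le\|\mu\|_{\ell^1}\le J^2\rho .$$
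Thus this kernel has $\Lambda\le1+J^2\le e^{3r\ell(p)}$.

**Choice of kernel.** If $L<(4d)^{3r}$, use the partition kernel. In this range $\log(dL)\asymp\log(2d)$, so (13) and Proposition 3.1 give the rate.

Otherwise, choose the largest $p\le d$ with $3r\ell(p)\le\log L$. The product kernel has $\Lambda\le L$. If $p=d$, then $\ell(p)\ge d$. If $p<d$, then
$$2\ell(p)\ge\ell(p+1)>\frac{\log L}{3r}\ge\frac{\log(dL)}{6r}.$$
In both cases, (14) and Proposition 3.1 give the rate.

**A consistent version.** Refine the partition into $(2d)^r$ cells by a sequence of finite partitions generating the Borel sets. Add their indicator kernels with positive weights whose sum is at most the Hilbert–Schmidt norm of the original kernel. This at most doubles $H$ and does not decrease $\Sigma$, so the rate is unchanged. Proposition 3.2 still gives $\Lambda\le1$.

If $\langle\Delta,K\Delta\rangle=0$, then $\Delta$ integrates to zero over every cell, and hence $\Delta=0$. For every bounded nonzero bias, $\widehat{\mathbb M}_n^2$ therefore converges to a positive number, and the test is consistent. ∎

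### A.5 Proof of Proposition 3.3

The bound $\Lambda\le1$ follows from Proposition 3.2. Write $\beta=(\beta_0,\beta')$. By (1),
$$\hat\beta=2n^{-1/2}\sum_{i\le n/2}\psi_iX_i\ \xrightarrow{d}\ N(\beta',2I_d),\qquad u=\hat\beta/|\hat\beta| .$$

Given $u$, the second half of the sample has local parameter $\beta/\sqrt2$, and the kernel has $H=1/\sqrt2$. The normalized signal in Appendix A.1 is therefore
$$s=\frac1{\sqrt2}\Big(\frac{\beta_0^2}2+\frac{(\beta'\cdot u)^2}\pi\Big).$$
The convergence established there is uniform in $u$. Indeed, the law of the noise terms is rotation invariant, and the drift terms converge uniformly by Chebyshev's inequality. By (3), the limiting conditional power is at least 0.9 when $s\ge60$.

Suppose that $|\beta|^2\ge C\sqrt d$ with $C$ large. If $\beta_0^2\ge|\beta|^2/2$, then $s\ge60$ for every $u$. Otherwise $|\beta'|^2\ge C\sqrt d/2$. In that case, with limiting probability at least $1-8/|\beta'|^2-2/49\ge0.9$,
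$$\beta'\cdot\hat\beta\ge|\beta'|^2/2\qquad\text{and}\qquad|\hat\beta|\le|\beta'|+7\sqrt d .$$
On this event,
$$\beta'\cdot u\ge\min\big\{|\beta'|/4,\ |\beta'|^2/(28\sqrt d)\big\},$$
so again $s\ge60$. The limiting power is at least $0.9^2>0.8$. ∎
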